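# The Exact Number of Moment Intervals That Generically Determine the Stochastic Linear Quadratic Controller with One Brownian Motion and at Least Three States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-free value iteration (VI) of Wang and Zhang solves a stochastic linear quadratic (SLQ) problem with $n$ states, $m$ inputs and one Brownian motion from exact second moments recorded on at least $(n+m)(n+m+1)/2$ time intervals. For $n\ge3$, generic systems and generic probing signals, we show that the least possible number of intervals is exactly
$$l^*=\left\lceil \frac{4(n+m)}{n+1}\right\rceil .$$
The records of $l^*$ intervals determine the optimal controller and every VI iterate. With fewer intervals, another system under another input produces the same records and has a different optimal gain. For a single input the threshold is four in every dimension $n\ge3$. An example shows that the rank hypothesis on the diffusion coefficients cannot be dropped.

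## 1 INTRODUCTION

The infinite-horizon SLQ problem, which goes back to Wonham [1], is solved by a stochastic algebraic Riccati equation (SARE); see Ait Rami and Zhou [2]. When the coefficients are unknown, adaptive dynamic programming replaces them by integrals of the state and input over a number of time intervals. Jiang and Jiang [3] and Bian and Jiang [4] developed this approach for deterministic systems.

Wang and Zhang [5] gave a VI algorithm for systems whose diffusion depends on both state and control. Their rank condition requires at least $(n+m)(n+m+1)/2$ intervals. The policy iteration of Zhang [6] uses the same condition, and Zhang and Li [7] need $n(n+1)/2+mn$ intervals when one coefficient matrix is known.

Whether such conditions are necessary is a question of data informativity in the sense of van Waarde et al. [8]. Xing et al. [9] observed that second moments identify multiplicative noise only up to an equivalence that does not affect the controller. The idea that few noise channels allow few experiments is familiar in quantum process tomography; see Reich, Gualdi and Koch [10] and Gutoski and Johnston [11]. To our knowledge, the exact threshold for the SLQ problem has not been determined.

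We determine it for all $n\ge3$ and $m\ge1$. The result has two parts.

1. For every stabilizable system satisfying three explicit generic conditions, $l^*$ intervals and one generic probing signal determine the controller. Uniqueness is global among systems with one Brownian motion.
2. For almost every stabilizable system and a generic probing signal, fewer intervals determine neither the value matrix nor the optimal gain.

Both parts concern the data used in [5], namely exact second moments. A method that also reads sample paths or the input waveform has more information and is not covered by the lower bound.

Counting parameters suggests the value $l^*$, but leaves almost no room. For $m=1$, four intervals give only one more equation than there are essential unknowns. To prove that this surplus excludes all other solutions, we use the stress criterion of Connelly [12] from rigidity theory. The main work is to construct a stress of maximal rank, using a simplex and the matroid intersection theorem of Edmonds [13].

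Section 2 states the main theorem. Section 3 treats the moment equations algebraically, and Section 4 returns to the controlled system. Section 5 gives an example and Section 6 concludes.

**Notations.** $\mathbf S^n$ is the space of real symmetric $n\times n$ matrices. For vectors $e,g$ we write $e\circ g=eg^T+ge^T$; for subspaces, $\circ$ denotes the span of such products. Complex vectors are paired without conjugation. Throughout, $n\ge3$, $m\ge1$, $N=n+m$ and $\nu=n+1$.

## 2 PROBLEM FORMULATION AND THE MAIN RESULT

The system and the cost are
$$dx=(Ax+Bu)\,ds+(Cx+Du)\,dw,\quad x(0)=x_0,\qquad \mathbb E\int_0^\infty(x^TQx+u^TRu)\,ds, \tag{1}$$
where $w$ is a scalar Brownian motion, $Q>0$ and $R>0$. Put $E=[I_n,0]$, $F=[A,B]$, $G=[C,D]$ and
$$\Phi(Z)=\Phi_{F,G}(Z)=FZE^T+EZF^T+GZG^T,\qquad Z\in\mathbf S^N .$$
The adjoint of $\Phi$ is
$$\Phi^*(P)=\begin{bmatrix}M(P)&L(P)^T\\ L(P)&H(P)\end{bmatrix},$$
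where $M(P)=A^TP+PA+C^TPC$, $L(P)=B^TP+D^TPC$ and $H(P)=D^TPD$.

**Assumption 1** Some constant feedback makes (1) mean-square stable.

Let $W=\operatorname{diag}(Q,R)$. The SARE and the formula for the gain can be written together as
$$\big(W+\Phi^*(P)\big)U=0,\qquad U=\begin{bmatrix}I_n\\K\end{bmatrix}. \tag{2}$$
It is standard [2] that (2) has a solution with $P>0$ exactly when Assumption 1 holds. This solution $(P^*,K^*)$ is unique, and $u=K^*x$ is stabilizing and optimal. The Lyapunov operator $X\mapsto U^T\Phi^*(X)U$ is then invertible, so $(P^*,K^*)$ is smooth on the open set of stabilizable systems.

Fix any times $0=t_0<\dots<t_l$ and write $\zeta=(x^T,u^T)^T$. The *data* are
$$Z_j=\mathbb E\int_{t_{j-1}}^{t_j}\zeta\zeta^T ds,\qquad Y_j=\mathbb E[xx^T](t_j)-\mathbb E[xx^T](t_{j-1}),\qquad 1\le j\le l.$$
These are the matrices $\delta_{xx},\delta_{xu},\delta_{uu},I_{xx}$ of [5], and the rank condition there says that the $Z_j$ span $\mathbf S^N$. Itô's formula gives
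$$Y_j=\Phi(Z_j),\qquad 1\le j\le l. \tag{3}$$

**Definition 1** The data *determine* a quantity if it has the same value for all stabilizable systems of the form (1) that produce these data from $x_0$ under some square-integrable adapted input.

We apply inputs $u=u_0+\varphi$. Here $u_0$ is any fixed square-integrable adapted process, possibly zero, and $\varphi\in L^2([0,t_l];\mathbb R^m)$ is a deterministic probing signal.

**Definition 2** A property holds for *generic* $\varphi$ if it holds outside the zero set of a nonzero continuous polynomial on $L^2$.

The complement of such a zero set is open and dense. It contains almost every trigonometric polynomial of each sufficiently high degree.

**Assumption 2**

- (a) $\operatorname{rank}[D,CD,\dots,C^{k-1}D]=\min(n,km)$ for $1\le k\le n$.
- (b) $(A,B)$ is controllable, and $A$ and $-A$ have no common eigenvalue.
- (c) If $P\in\mathbf S^n$ and $H(M^k(P))=0$ for all $k\ge0$, then $P=0$.

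Each condition fails only on a proper algebraic set. For (c), an instance where it holds is $C=0$, $A=-\operatorname{diag}(2,4,\dots,2^n)$ and $D$ with all entries one. For $m=1$, condition (a) says that $(C,D)$ is controllable.

**Theorem 1** *Let $n\ge3$, $m\ge1$ and $l^*=\lceil4(n+m)/(n+1)\rceil$. Let $x_0$, $u_0$ and the times $t_j$ be arbitrary.*

*(i) Let $l\ge l^*$ and let Assumptions 1 and 2 hold. For generic $\varphi$, the data determine $\Phi$, and hence $P^*$ and $K^*$.*

*(ii) Let $l<l^*$ and let $(C,D)$ satisfy (a). For almost every $(A,B)$ for which Assumptions 1 and 2 hold, and for generic $\varphi$, the data determine neither $P^*$ nor $K^*$. Indeed, there are arbitrarily close systems and probing signals that produce the same data, with different $P^*$ and different $K^*$.*

The proof is given in Section 4.

## 3 A UNIQUENESS THEOREM FOR THE MOMENT EQUATIONS

In this section $Z=(Z_1,\dots,Z_l)$ is a free variable. The derivative of $(F,G)\mapsto(\Phi_{F,G}(Z_j))_j$ is
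$$\mathcal J(\dot F,\dot G)=\big(\dot FZ_jE^T+EZ_j\dot F^T+\dot GZ_jG^T+GZ_j\dot G^T\big)_j .$$
It does not depend on $F$, and its kernel always contains $(G,-E)$.

**Theorem 2** *Let $n\ge3$, $l\ge l^*$, and let $G$ satisfy (a). For all $Z$ outside a proper algebraic subset of $(\mathbf S^N)^l$, the kernel of $\mathcal J$ is spanned by $(G,-E)$, and the following holds for all $F,F',G'$. If $\Phi_{F',G'}(Z_j)=\Phi_{F,G}(Z_j)$ for all $j$, then*
$$G'=\alpha G+\beta E,\qquad F'=F-\alpha\beta G-\tfrac12\beta^2E \tag{4}$$
*for some $\alpha=\pm1$ and some scalar $\beta$. In particular, $\Phi_{F',G'}=\Phi_{F,G}$.*

Two lemmas precede the proof. We work over $\mathbb C$ with the Zariski topology and, for the moment, allow $E$ to be any $n\times N$ matrix. Note that $l\ge l^*$ means $4N\le l\nu$, and that $l\ge4$.

Identify $l$-tuples of symmetric matrices with tensors. For such a tuple $\Lambda$ and $z\in\mathbb C^l$, put $\Lambda(z)=\sum_jz^{(j)}\Lambda_j$. The trace pairing is then $\langle\Lambda,z\otimes(e\circ g)\rangle=2e^T\Lambda(z)g$.

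A *configuration* consists of vectors $z_r\in\mathbb C^l$ and matrices $\Xi_r=[e_r,g_r]\in\mathbb C^{n\times2}$, for $1\le r\le N$. Let $\Pi_r$ be the column space of $\Xi_r$, and put
$$\mathcal T=\sum_r z_r\otimes(\Pi_r\circ\mathbb C^n).$$
The configuration is *free* if $\mathcal T$ has its largest possible dimension, $N(2n-1)$. A *stress* is a tuple $\Lambda$ annihilating $\mathcal T$, which means that $\Lambda(z_r)\Xi_r=0$ for all $r$.

Given a stress and $r\ne s$, put $\Delta_{rs}(z)=\Xi_r^T\Lambda(z)\Xi_s$. Let $\mathcal K_{rs}$ be the subspace of $\mathbb C^l\otimes(\Pi_r\circ\Pi_s)$ annihilated by $\Lambda$. For a set $\mathcal E$ of edges of the complete graph on $\{1,\dots,N\}$, let $h(\mathcal E)$ be the dimension of $\sum_{rs\in\mathcal E}\mathcal K_{rs}$ modulo $\mathcal T$.

**Lemma 1** *If $l\ge l^*$, there is a free configuration with a stress such that:*

- *(P1) $\ker\Lambda(z_r)=\Pi_r$ for all $r$;*
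- *(P2) for all $r\ne s$, the range of the linear map $z\mapsto\Delta_{rs}(z)$ has dimension at least two and contains an invertible matrix;*
- *(P3) $h(\mathcal E)\ge2|\mathcal E|/N$ for all $\mathcal E$.*

**Proof** *Step 1: reduction by symmetry.* The pairs consisting of a free configuration and a stress form a vector bundle over an open subset of an affine space. If nonempty, this variety is irreducible, and permutations of the indices act on it. Conditions (P1) and (P2) are open. If each holds somewhere for one choice of indices, then both hold for all indices on a dense open set.

The number $h(\mathcal E)$ is lower semicontinuous on the open set where $\Delta_{rs}\ne0$ for all $rs\in\mathcal E$. Its generic value is a monotone, submodular, permutation-invariant function of $\mathcal E$. Suppose that this function reaches $N-1$. Order the edges, and let $\omega_e$ be its increase when $e$ is added to its predecessors. Submodularity gives $h(\mathcal E)\ge\sum_{e\in\mathcal E}\omega_e$. Averaging over the permuted copies of $\mathcal E$ gives
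$$h(\mathcal E)\ge|\mathcal E|\,(N-1)\Big/\binom N2=2|\mathcal E|/N .$$

It therefore suffices to find one free configuration and three stresses, possibly different. The first must have $h(\mathcal E)\ge N-1$ for some $\mathcal E$ on which all $\Delta_{rs}\ne0$. The second must satisfy (P1) for one index, and the third (P2) for one pair.

*Step 2: the configuration.* Let $v_1,\dots,v_n$ be a basis of $\mathbb C^n$ and $v_\nu=-v_1-\dots-v_n$. Put $p=\lfloor l/2\rfloor\ge2$. Form a multigraph on the vertices $1,\dots,\nu$ from $\lfloor p/2\rfloor$ copies of the cycle $1,2,\dots,\nu,1$. If $p$ is odd, add the matching $\{1,2\},\{3,4\},\dots$. To each of the $\lfloor p\nu/2\rfloor$ edges $\{a,a+1\}$ attach a plane with generators $v_a,v_{a+1}$, where vertices are read modulo $\nu$.

For a set $I$ of two vertices put $y_I=\sum_{a\in I}\theta_av_a$, with scalars $\theta_a$ chosen below. If $l$ is odd, take the following *extra planes*:

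- for $1\le i\le\lfloor\nu/4\rfloor$, the plane with generators $y_{\{4i-3,4i-2\}}$ and $y_{\{4i-1,4i\}}$;
- if $l\equiv\nu\equiv3\pmod4$, the plane with generators $y_{\{\nu-2,\nu-1\}}$ and $v_\nu$.

In all cases there are $N_0=\lfloor l\nu/4\rfloor\ge N$ planes. Choose the $\theta_a$ and the entries of the $z_r$ algebraically independent over $\mathbb Q$. We work with all $N_0$ planes and then discard $N_0-N$ of them, keeping one copy of the cycle. This is possible because $N\ge\nu$, and it preserves freeness and all stresses. Let $r_a$ be the index of the plane of $\{a,a+1\}$ in that copy.

Call $I$ a *couple* if $y_I$ is a generator, and let $s(I)$ be the index of its plane. The *groups* are the couples and the remaining single vertices. For even $l$ there are no couples. Let $\mathcal R_a$ be the set of planes having $v_a$ as a generator. By construction, $|\mathcal R_a|\le p$.

A *cell* is an unordered pair $ab$ of distinct vertices. A tuple $\Lambda$ is freely specified by the linear forms $\lambda_{ab}(z)=v_a^T\Lambda(z)v_b$, one for each cell, and
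$$v_a^T\Lambda(z)v_a=-\sum_{b\ne a}\lambda_{ab}(z).$$
The stress conditions for the generators $v_a$ are
$$\lambda_{ab}\in V_{ab}:=\{\lambda:\ \lambda(z_r)=0\text{ for all }r\in\mathcal R_a\cup\mathcal R_b\}. \tag{5}$$
For each couple $I=\{a,a'\}$ they are
$$(\theta_a\lambda_{ab}+\theta_{a'}\lambda_{a'b})(z_{s(I)})=0\qquad(b\notin I), \tag{6}$$
$$\Big((\theta_{a'}-\theta_a)\lambda_{aa'}-\theta_a\sum_{b\notin I}\lambda_{ab}\Big)(z_{s(I)})=0. \tag{7}$$
If $\mu_{ab}$ is the number of edges joining $a$ and $b$, then
$$\dim V_{ab}=l-|\mathcal R_a\cup\mathcal R_b|\ge l-2p+\mu_{ab}. \tag{8}$$
Evaluations at up to $\dim V_{ab}$ further points $z_r$ are independent on $V_{ab}$.

*Step 3: freeness.* Each plane imposes $2n$ equations with one relation, which expresses the symmetry of $\Lambda(z_r)$ on its two generators. We show that there are no other relations. The distinct equations in (5) are independent, which settles even $l$. Let $l$ be odd and impose (5).

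Equation (7) is the only remaining equation that contains $\lambda_{aa'}$. It is therefore independent of the others, and it leaves at least $\mu_{aa'}\ge1$ free parameters in that cell.

The equations (6) split according to the *blocks* $I\times I'$ of cells between two distinct groups. A block between a couple $I$ and a single vertex $b$ has one equation. It is nontrivial unless $s(I)\in\mathcal R_b$, and that case is the expected relation.

A block between couples $I=\{a,a'\}$ and $I'=\{b,b'\}$ has four equations. If $s(I)=s(I')$, they prescribe the weighted row and column sums of the $2\times2$ matrix of values at $z_{s(I)}$. Their rank is three, as expected. If $s(I)\ne s(I')$, a relation has coefficients $\xi_d,\eta_c$ such that
$$\xi_d\,\theta_c\,\lambda(z_{s(I)})+\eta_c\,\theta_d\,\lambda(z_{s(I')})=0\qquad(c\in I,\ d\in I',\ \lambda\in V_{cd}).$$
If one coefficient vanishes, all do. A nontrivial relation thus forces each $V_{cd}$ to be spanned by one form $\chi_{cd}$. It also forces $\chi_{ab}\chi_{a'b'}/(\chi_{ab'}\chi_{a'b})$ to take the same value at $z_{s(I)}$ and $z_{s(I')}$.

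These two points are algebraically independent of those defining the forms, so the ratio is constant. After exchanging $I$ and $I'$ if necessary, $\chi_{ab}$ is proportional to $\chi_{ab'}$. Hence $\mathcal R_a\cup\mathcal R_b=\mathcal R_a\cup\mathcal R_{b'}$. Both unions are disjoint by (8), so $\mathcal R_b=\mathcal R_{b'}$. This is false, since the cycle has an edge meeting $b'$ but not $b$. The configuration is therefore free.

*Step 4: the first stress.* Call $\{a,a+1\}$ a *cycle cell*. We claim that the restriction of stresses to the cycle cells has rank at least $N_0$, and that no $\lambda_{a,a+1}$ vanishes for all stresses. For even $l$ this follows from (8).

For odd $l$, stresses are obtained by solving (5) and (6) separately in each block and then solving (7). The cell inside a couple contributes at least $\mu_{aa'}$ to the rank. A cycle cell in a block has $\dim V_{ab}\ge\mu_{ab}+1\ge2$. Each non-cycle cell of that block can be used to solve one of its independent equations (6), as long as any remain. This leaves:

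- no condition, if the block is not between two couples;
- no condition, if it is between two couples with $s(I)=s(I')$ and $\nu>4$;
- at most one condition, if it is between two couples with $s(I)\ne s(I')$;
- one condition on two cycle cells, if $\nu=4$.

So each such block contributes at least its number of edges, plus one if its two groups carry the generators of an extra plane. Every extra plane is counted in this way, and no cycle form is forced to vanish. The claim follows.

Choose a stress with all $\lambda_{a,a+1}\ne0$, and put $\mathcal C_a=\mathbb C^l\otimes(v_a\circ v_{a+1})$. By the claim and duality, $\sum_a\mathcal C_a$ has dimension at least $N$ modulo $\mathcal T$. The space $\mathbb C^l\otimes(\Pi_{r_a}\circ\Pi_{r_{a+1}})$ contains $\mathcal C_a+\mathcal C_{a+1}$, and $\Lambda$ is nonzero on each $\mathcal C_a$. Hence $\sum_a\mathcal K_{r_ar_{a+1}}$ contains the hyperplane of $\sum_a\mathcal C_a$ annihilated by $\Lambda$. Thus $h(\mathcal E)\ge N-1$ for $\mathcal E=\{r_ar_{a+1}\}_a$.

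*Step 5: the second stress.* The vertices $3,\dots,\nu$ form a union of groups. In each block between consecutive groups among them, choose a nonzero solution of (5) and (6), which exists by Step 4. The forms $\theta_a\theta_b\lambda_{ab}$ satisfy equations that involve neither the $\theta$'s nor $z_{r_1}$, so we may choose their coefficients rational in the other $z_r$. By algebraic independence, the sum of $\lambda_{ab}(z_{r_1})$ over the block is then nonzero.

Set all other blocks and $\lambda_{12}$ to zero, and solve (7). For each couple $I=\{a,a'\}$ among $3,\dots,\nu$, add to $\lambda_{aa'}$ a multiple $t$ of a form in $V_{aa'}$ that vanishes at $z_{s(I)}$ but not at $z_{r_1}$.

The matrix $(-v_a^T\Lambda(z_{r_1})v_b)_{3\le a,b\le\nu}$ is the graph Laplacian with weights $\lambda_{ab}(z_{r_1})$. By the matrix-tree theorem, its principal minor of order $\nu-3=n-2$ is a polynomial in $t$. The leading coefficient is the product of the block sums and the values of the added forms, and is nonzero. For suitable $t$, the rank of $\Lambda(z_{r_1})$ is therefore $n-2$. This is (P1) for $r_1$.

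*Step 6: the third stress.* Choose nonzero forms $\lambda_{12}\in V_{12}$ and $\lambda_{23}\in V_{23}$ with $\lambda_{12}(z_{r_3})\ne0$. If $l$ is odd, require both to vanish at $z_s$, where $s=s(\{1,2\})=s(\{3,4\})$. This is possible by (8). Setting all other forms to zero gives a stress. Since $\lambda_{23}(z_{r_3})=0$, the two forms are independent, and
$$\Delta_{r_1r_2}=\begin{bmatrix}\lambda_{12}&0\\-\lambda_{12}-\lambda_{23}&\lambda_{23}\end{bmatrix}$$
satisfies (P2). ∎

For a tuple $\Lambda$ define $\Omega(X)=\sum_j\Lambda_jXZ_j$ on $\mathbb C^{n\times N}$. Then
$$\langle\Lambda,\mathcal J(\dot F,\dot G)\rangle=2\operatorname{tr}\big(\dot F^T\Omega(E)\big)+2\operatorname{tr}\big(\dot G^T\Omega(G)\big). \tag{9}$$
Call $(E,G,Z)$ *good* if $E$ and $G$ are linearly independent, $\dim\ker\mathcal J=1$, and some $\Lambda$ has $\ker\Omega=\operatorname{span}(E,G)$.

**Lemma 2** *If $l\ge l^*$, a good triple exists.*

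**Proof** Take the configuration and stress of Lemma 1. Call
$$z\otimes(\Xi_r\Gamma\Xi_s^T+\Xi_s\Gamma^T\Xi_r^T)$$
*admissible* for the edge $rs$ if the $2\times2$ matrices $\Gamma$ and $\Delta_{rs}(z)$ are invertible and $\operatorname{tr}(\Gamma^T\Delta_{rs}(z))=0$. By (P2), this trace is a bilinear form of rank at least two, and hence an irreducible polynomial. The invertibility conditions define a nonempty open subset of its zero set, as $\Gamma^T=\operatorname{diag}(1,-1)\Delta_{rs}(z)^{-1}$ shows. Any bilinear form vanishing on that subset is therefore a multiple of the trace form. Consequently the admissible tensors span $\mathcal K_{rs}$.

For each edge choose finitely many admissible tensors spanning $\mathcal K_{rs}$. Their disjoint union carries two matroids: linear independence modulo $\mathcal T$, and acyclicity of the underlying edges. Edmonds' theorem [13] says that the largest common independent set has size $\min_X(\operatorname{rk}_1X+\operatorname{rk}_2X^c)$.

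Given $X$, let $\mathcal E$ consist of the edges all of whose tensors lie in $X$. Then $\operatorname{rk}_1X\ge2|\mathcal E|/N$ by (P3). Also $\operatorname{rk}_2X^c\ge2|\mathcal E^c|/N$, since a component with $c$ vertices has at most $N(c-1)/2$ edges. The sum is at least $N-1$. We obtain a spanning tree with one admissible tensor on each edge, and these tensors are independent modulo $\mathcal T$.

Root the tree and change the bases of the planes from the root outwards. Since each $\Gamma$ is invertible, we can arrange that the tensor on the edge from a parent $r$ to a child $s$ is
$$\tau_{rs}=z_{rs}\otimes(g_r\circ e_s-e_r\circ g_s).$$
Put $z_{sr}=z_{rs}$, $E=[e_1,\dots,e_N]$ and $G=[g_1,\dots,g_N]$. Regard $Z$ as a symmetric matrix with entries in $\mathbb C^l$. Give it the diagonal entries $z_r$, the entries $\epsilon z_{rs}$ on tree edges, and zero elsewhere.

We use the following consequence of taking a Schur complement. For a matrix $S(\epsilon)$ analytic in $\epsilon$, and small $\epsilon\ne0$,
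$$\dim\ker S(\epsilon)\le\dim\{\xi\in\ker S(0):S'(0)\xi\in\operatorname{im}S(0)\}. \tag{10}$$

Write $\mathcal J=\mathcal J_0+\epsilon\mathcal J_1$. In terms of columns,
$$\mathcal J_0(\dot F,\dot G)=\sum_rz_r\otimes(\dot f_r\circ e_r+\dot g_r\circ g_r).$$
Its image is $\mathcal T$. By freeness, its kernel consists of the vectors $(\dot f_r,\dot g_r)=c_r(g_r,-e_r)$. On such a vector $\mathcal J_1$ takes the value $\sum(c_r-c_s)\tau_{rs}$, summed over the tree. This lies in $\mathcal T$ only when $c$ is constant. By (10), $\dim\ker\mathcal J=1$.

Apply $\mathcal J$ to a basis of a complement of $\ker\mathcal J_0$, and append the tensors $\tau_{rs}$. For small $\epsilon\ne0$ this is a basis of $\operatorname{im}\mathcal J$. At $\epsilon=0$ it is still independent and is annihilated by $\Lambda$. Hence $\Lambda$ extends to an analytic family $\Lambda^\epsilon$ annihilating $\operatorname{im}\mathcal J$. By (9), the corresponding operators $\Omega_\epsilon$ kill $E$ and $G$.

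The operator $\Omega_0$ multiplies column $r$ by $\Lambda(z_r)$. By (P1), its kernel consists of the matrices with columns $\Xi_r\xi_r$, $\xi_r\in\mathbb C^2$. The condition in (10) becomes
$$\Theta_r\xi_r+\sum_{s\sim r}\Delta_{rs}(z_{rs})\xi_s=0\qquad(1\le r\le N)$$
for certain $2\times2$ matrices $\Theta_r$, where $s\sim r$ denotes adjacency in the tree. Every constant $\xi$ is a solution, since $\Omega_\epsilon$ kills $E$ and $G$. The condition therefore reads
$$\sum_{s\sim r}\Delta_{rs}(z_{rs})(\xi_s-\xi_r)=0 .$$
These matrices are invertible. Removing leaves one at a time shows that $\xi$ is constant. Thus $\dim\ker\Omega_\epsilon=2$ for small $\epsilon\ne0$. ∎

**Proof of Theorem 2** Good triples form an open set. Indeed, where $E,G$ are independent and $\dim\ker\mathcal J=1$, the annihilators of $\operatorname{im}\mathcal J$ form a vector bundle, and $\dim\ker\Omega\le2$ is an open condition on it. Both goodness and the conclusion of the theorem are invariant under
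$$(E,F,G,Z_j)\mapsto(S_1ES_2^{-1},\,S_1FS_2^{-1},\,S_1GS_2^{-1},\,S_2Z_jS_2^T) \tag{11}$$
for invertible $S_1,S_2$. By Lemma 2 and openness, some good triple has $\operatorname{rank}E=n$. So for $E=[I_n,0]$ the good pairs $(G,Z)$ form a nonempty open set.

We now follow Connelly's argument [12]. Fix $Z$ belonging to a good pair, and let $\mathcal Y$ be the closure of the image of $(F,G)\mapsto(\Phi_{F,G}(Z_j))_j$. It is irreducible of dimension $2nN-1$. For $(F,G)$ in a nonempty open set, $(G,Z)$ is good and the image point is a smooth point of $\mathcal Y$. The tangent space there is $\operatorname{im}\mathcal J$.

Suppose that $(F',G')$ has the same image. The derivative at $(F',G')$ takes values in the same tangent space, so it is annihilated by the tuple $\Lambda$ in the definition of goodness. By (9), $\Omega(G')=0$, and hence $G'=\alpha G+\beta E$. Equality of the images now reads
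$$\mathcal J\Big(F'-F+\alpha\beta G+\tfrac12\beta^2E,\ \tfrac12(\alpha^2-1)G\Big)=0 .$$
The argument must be a multiple of $(G,-E)$. Since $E$ and $G$ are independent, it is zero. This is (4). The implication involves $F$ only through $F'-F$, so it holds for every $F$.

The set of $(G,Z)$ where the conclusion fails is constructible, by Chevalley's theorem. We have just shown that it contains no nonempty open set, so it lies in a proper algebraic set. The theorem therefore holds for at least one real $G$ satisfying (a).

Finally, Brunovský's theorem [14] states that controllable real pairs $(C,D)$ with the same ranks of $[D,CD,\dots,C^{k-1}D]$ for all $k$ are equivalent under state changes, input changes and feedback. These are transformations (11) that fix $E$. Hence the theorem holds for every $G$ satisfying (a). ∎

## 4 THE MINIMAL NUMBER OF INTERVALS FOR THE SLQ PROBLEM

The matrices $Z_j$ come from one continuing experiment and cannot be chosen directly. The next lemma shows that a deterministic signal can nevertheless move them in every direction.

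**Lemma 3** *Assume (b) and (c), and let $l\ge1$. For generic $\varphi$, the derivative of $\varphi\mapsto Z$ is onto $(\mathbf S^N)^l$. Any given proper algebraic subset of $(\mathbf S^N)^l$ is avoided by $Z$ for generic $\varphi$.*

**Proof** The map $\varphi\mapsto Z$ is a continuous polynomial of degree two. Its quadratic part $Z^{(2)}$ is obtained by taking $x_0=0$ and $u_0=0$. For $\Gamma\in(\mathbf S^N)^l$, define a self-adjoint operator $\mathcal Q_\Gamma$ on $L^2$ by
$$\langle\varphi,\mathcal Q_\Gamma\varphi\rangle=\sum_j\operatorname{tr}\big(\Gamma_jZ_j^{(2)}(\varphi)\big).$$
We first show that $\mathcal Q_\Gamma$ has infinite rank when $\Gamma\ne0$.

Let $j$ be the last index with $\Gamma_j\ne0$, and call the blocks of this matrix $\Gamma_{xx},\Gamma_{ux},\Gamma_{uu}$. Restrict to signals supported in $[t_{j-1},t_j]$, and put $P(s)=\int_0^{t_j-s}e^{\tau M}(\Gamma_{xx})\,d\tau$. Itô's formula for $x^TP(s)x$ gives
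$$\langle\varphi,\mathcal Q_\Gamma\varphi\rangle=\int_{t_{j-1}}^{t_j}\Big[\varphi^T\big(\Gamma_{uu}+H(P)\big)\varphi+2\varphi^T\big(\Gamma_{ux}+L(P)\big)\mathbb Ex\Big]ds,$$
where $\mathbb Ex(s)=\int_{t_{j-1}}^se^{A(s-\sigma)}B\varphi(\sigma)\,d\sigma$.

Suppose that the rank is finite. The second term defines a compact operator, so multiplication by $\Gamma_{uu}+H(P(s))$ is compact and hence zero. Taking $s=t_j$ gives $\Gamma_{uu}=0$. Differentiating repeatedly and using (c) gives $\Gamma_{xx}=0$.

Put $k(\tau)=\Gamma_{ux}e^{A\tau}B$. The remaining operator has kernel $k(s-\sigma)$ for $\sigma<s$ and $k(\sigma-s)^T$ for $\sigma>s$. The second formula, used on the whole square, defines an operator of finite rank. Subtracting it leaves a finite-rank Volterra operator with kernel $\kappa(s-\sigma)$, where $\kappa(\tau)=k(\tau)-k(-\tau)^T$.

If $\kappa(\cdot)c\not\equiv0$ for some vector $c$, analyticity shows that the image of $c\,1_{[\sigma,t_j]}$ has support starting exactly at $\sigma$. These images are independent for distinct $\sigma$, which is impossible. So $\kappa=0$. Since $A$ and $-A$ have disjoint spectra, $k=0$, and controllability gives $\Gamma_{ux}=0$. This contradicts $\Gamma_j\ne0$.

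The next step is the usual argument for locally linearly dependent operators; see [15]. Choose $\varphi_0$ maximizing the rank of $\Gamma\mapsto\mathcal Q_\Gamma\varphi_0$. If $\mathcal Q_\Gamma\varphi_0=0$ for some $\Gamma\ne0$, choose $\psi$ with $\mathcal Q_\Gamma\psi$ outside the finite-dimensional range of this map. The rank at $\varphi_0+\epsilon\psi$ is then larger for small $\epsilon\ne0$, a contradiction. So the map is injective, which means that the derivative of $Z^{(2)}$ at $\varphi_0$ is onto.

The derivative of $Z$ at $t\varphi_0$ is therefore onto for large $t$, and one of its maximal minors is a nonzero polynomial in $\varphi$. The image of $Z$ has interior points, so any nonzero polynomial in $Z$ is also a nonzero polynomial in $\varphi$. ∎

For the lower bound we must show that an ambiguity in $\Phi$ affects the controller. Dots denote derivatives in a direction $(\dot F,\dot G)$. Observe that $\dot\Phi$ does not depend on $F$.

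**Lemma 4** *Fix $G$ and a direction with $\dot\Phi\ne0$. For almost every $F$ satisfying Assumption 1, the derivatives $\dot P$ of $P^*$ and $\dot K$ of $K^*$ are both nonzero.*

**Proof** Multiplying (2) by $[0,I_m]$ and by $U^T$ shows that it is equivalent to
$$B^TP=-RK-D^TPGU,\qquad PFU=\Sigma-\tfrac12U^T(W+G^TPG)U, \tag{12}$$
with $\Sigma$ skew-symmetric. Thus $F$ is a smooth rational function of $(P,K,\Sigma)$, $P>0$. This function maps an open subset of $\mathbb R^{nN}$ onto the set of stabilizable $F$, and it sends null sets to null sets. Differentiating (2) gives
$$U^T\big(\dot\Phi^*(P)+\Phi^*(\dot P)\big)U=0, \tag{13}$$
$$(R+H(P))\dot K=-[0,I_m]\big(\dot\Phi^*(P)+\Phi^*(\dot P)\big)U. \tag{14}$$
So $\dot P$ and $\dot K$ are rational in $(P,K,\Sigma)$, and it suffices to show that neither vanishes identically.

If $\dot P\equiv0$, then $U^T\dot\Phi^*(P)U=0$ for all $P>0$ and all $K$. This forces $\dot\Phi=0$.

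Suppose that $\dot K\equiv0$. Take $\Sigma=0$, replace $P$ by $\epsilon P$, and let $\epsilon\downarrow0$. With $Q_K=Q+K^TRK$, (12) gives
$$\epsilon B^T\to-RKP^{-1},\qquad \epsilon FU\to-\tfrac12P^{-1}Q_K .$$
By (13), $\dot P/\epsilon^2$ tends to the unique solution $X_K$ of
$$\tfrac12\big(Q_KP^{-1}X_K+X_KP^{-1}Q_K\big)=U^T\dot\Phi^*(P)U. \tag{15}$$
Dividing (14) by $\epsilon$ and passing to the limit gives
$$\dot L(P)+\dot H(P)K=RKP^{-1}X_K .$$
At $K=0$ we obtain $\dot L(P)=0$. The terms linear in $K$ give $R^{-1}\dot H(P)K=KP^{-1}X_0$ for every $K$. Hence $\dot H(P)=cR$ and $X_0=cP$ for a scalar $c=c(P)$, and (15) gives $\dot M(P)=cQ$.

By linearity, $\dot\Phi^*(P)=c(P)W$ for all $P\in\mathbf S^n$. Take $P=yy^T$ and a vector $\zeta\ne0$ with $y^TE\zeta=y^TG\zeta=0$, which exists since $N>2$. Then $\zeta^T\dot\Phi^*(P)\zeta=0$, so $c(yy^T)=0$. Thus $\dot\Phi=0$, a contradiction. ∎

**Proof of Theorem 1** (i) By Lemma 3, for generic $\varphi$ the tuple $Z$ avoids the exceptional set of Theorem 2. Every system producing the same data satisfies (3), and therefore has the same $\Phi$. By (2), it has the same $P^*$ and $K^*$.

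(ii) Let $\rho$ be the largest rank of $\mathcal J$ over all real $(G,Z)$. It is attained at some $G$ satisfying (a), and hence, by Brunovský's theorem and (11), at the given $G$ for some $Z^0$. Since $l\nu\le4N-1$ and $n\ge3$,
$$\rho\le\frac{ln\nu}{2}\le2nN-\frac n2<2nN-1 .$$
So the kernel of $\mathcal J$ at $Z^0$ contains a direction that is not a multiple of $(G,-E)$. Theorem 2, applied with $l^*$ matrices, shows that $\dot\Phi\ne0$ for this direction.

Let $F$ satisfy Assumptions 1 and 2 and lie outside the null set of Lemma 4. Write $dP^*$ and $dK^*$ for the differentials at $(F,G)$. The stacked linear maps $(\mathcal J,dP^*)$ and $(\mathcal J,dK^*)$ have rank greater than $\rho$ at $Z^0$. For all $Z$ outside a proper algebraic set this remains true, and $\operatorname{rank}\mathcal J=\rho$. By Lemma 3, for generic $\varphi$ the recorded $Z$ has these properties, and the derivative of $\varphi\mapsto Z$ is onto.

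Fix such a $\varphi$ and its data. Since $\rho$ is maximal, $\mathcal J$ has constant rank near $(F,G)$. The nearby solutions $(F',G')$ of (3) therefore form a real manifold with tangent space $\ker\mathcal J$. Neither $dP^*$ nor $dK^*$ vanishes on this space. Hence the manifold contains stabilizable systems, arbitrarily close to $(F,G)$, with different $P^*$ and different $K^*$.

The tuple $Z$ depends smoothly on the coefficients and on the probing signal. By the implicit function theorem, each sufficiently close $(F',G')$ produces exactly the same $Z$ under some $u_0+\varphi'$, where $\varphi'\to\varphi$ as $(F',G')\to(F,G)$. By (3), it also produces the same $Y_j$. ∎

Part (i) gives the following version of model-free VI.

> **Algorithm 1**
> 1. Apply $u=u_0+\varphi$ and record $(Z_j,Y_j)$ on $l^*$ intervals.
> 2. Find any real pair $(F',G')$ satisfying (3), and form $M,L,H$ from it.
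> 3. Iterate $P\leftarrow P+\epsilon_k\big(M(P)+Q-L(P)^T(R+H(P))^{-1}L(P)\big)$, with the step sizes and resets of [5].

**Remark 1** Under the hypotheses of Theorem 1(i), and for generic $\varphi$, the iterates coincide with those of the off-line algorithm of [5] run on the true coefficients. No stabilizing gain is needed. Step 2 is a system of quadratic equations, and we make no claim about the cost of solving it.

## 5 EXAMPLE

The table compares the number of intervals required by the rank condition of [5] with the generic threshold.

| $(n,m)$ | $(3,1)$ | $(10,2)$ | $(100,1)$ | $(100,25)$ | $(100,100)$ |
|---|---|---|---|---|---|
| Rank condition | 10 | 78 | 5151 | 7875 | 20100 |
| $l^*$ | 4 | 5 | 4 | 5 | 8 |

For a concrete family, let $m=1$, let $\mathbf 1$ be the vector of ones, and take
$$A=-\operatorname{diag}(2,4,\dots,2^n),\qquad B=D=\mathbf 1,\qquad C=\gamma\operatorname{diag}\Big(\frac12,\frac13,\dots,\frac1{n+1}\Big),\qquad 0\le\gamma\le1 .$$
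The eigenvalues of $M$ are
$$-2^i-2^j+\frac{\gamma^2}{(i+1)(j+1)},\qquad i\le j.$$
They are negative and distinct, and $H$ is nonzero on each eigenmatrix. So Assumption 1 and (c) hold, and (b) is immediate.

For $\gamma>0$ the pair $(C,D)$ is controllable. Four intervals then determine $\Phi$ for generic $\varphi$, in every dimension $n\ge3$.

For $\gamma=0$ only (a) fails. Here $G=\mathbf 1g^T$ with $g=(0,\dots,0,1)^T$. If $l\le n$, the vectors $Z_jg$ are independent for generic $\varphi$. The equations $g'^TZ_jg'=g^TZ_jg$ then have a manifold of solutions through $g$ of dimension $n+1-l\ge1$. Each nearby solution $g'\ne g$ gives a system $(F,\mathbf 1g'^T)$ with a different $\Phi$. As in the proof of Theorem 1(ii), it produces the same data under a nearby signal. At least $n+1$ intervals are thus needed to determine $\Phi$ with generic signals, so (a) cannot be omitted from Theorem 1(i).

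## 6 CONCLUSION

For generic systems with one Brownian motion and $n\ge3$, under generic probing, the moment data of model-free VI determine the optimal controller exactly when there are at least $\lceil4(n+m)/(n+1)\rceil$ intervals. Two questions remain open here: whether the moment equations can be solved in polynomial time at this threshold, and what the exact threshold is for several Brownian motions.
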